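\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{main}{Main result}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\TT}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Planar dynamical quantum phase transitions\\ at finite impurity density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the domain-wall Loschmidt echo, averaged over impurities, has a planar limit at every rescaled time. This holds for every infinite, translation-invariant free-fermion chain with real hopping of finite range $d$. The allowed number of impurities may be anything from $2d-1$ to a fraction $\eps<1$ of the domain. The limit is a max--min over complex contours, in which the impurities appear as eigenvalues that stay on the unit circle. For $\eps>0$ each such chain has a dynamical quantum phase transition at an explicit time, after which the free energy is positive and continuously differentiable. For the XX chain with $\eps<2/\pi$, we show that the transition found by P\'erez-Garc\'ia, Santilli and Tierz is the endpoint of a critical line, which we determine. Along this line the singularity is $(\tau-\tau_c)^2/\ln(\tau-\tau_c)$. The proofs rest on a limit law for the exponentially small singular values of Toeplitz matrices, obtained from a harmonic map into a tripod.
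\end{abstract}

\tableofcontents

\section{Introduction}

A dynamical quantum phase transition (DQPT) is a loss of analyticity in the decay rate of a return probability \cite{Heyl}. P\'erez-Garc\'ia, Santilli and Tierz \cite{PST} found an unusual one in the XX chain. A block of $N$ flipped spins returns to itself at time $t=N\tau$ with probability about $e^{-2N^2f(\tau)}$, and $f$ is singular at $\tau_{\rm cr}\approx0.33137$. Their derivation evaluates a unitary matrix integral at a complex saddle point.

Three questions remain after that work. The first is whether the planar limit exists and is given by a complex saddle. This is assumed in \cite{PST} and in the later analysis \cite{Bezzaz}. It is a real issue, since the integrand oscillates and the echo has zeros for odd $N$. The second is the effect of imperfections. The argument of \cite{PST} concerns $o(N)$ impurities, whereas a fixed error rate per spin produces a number proportional to $N$. The third is whether planar DQPTs occur in other chains.

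We answer these questions for the impurity-averaged echo of free-fermion chains with real finite-range hopping. Impurities turn out to make the problem tractable. They replace an oscillating determinant by the product of the largest singular values of a matrix, and this product can be controlled at all times, whatever the topology of the saddle.

\section{Main results}

We write flipped spins as fermions on $\mathbb Z$ and take
\[
H=\sum_{x\in\mathbb Z}\sum_{r=1}^dJ_r\,(c^\dagger_{x+r}c_x+c^\dagger_xc_{x+r}),\qquad
\omega(\theta)=2\sum_{r=1}^dJ_r\cos r\theta ,
\]
with $J_r$ real and $J_d\neq0$. The XX chain is $\omega=-2\cos\theta$. For $S\subset\{0,\dots,N-1\}$, let $|S\rangle$ be the state with occupied sites $S$. The full set is the domain wall, and the missing sites are the impurities. We study two quantities.
\begin{itemize}
\item $\cL_{N,n}(t)$ is the mean of $|\langle S|e^{-itH}|S\rangle|^2$ over all $S$ with at most $n$ impurities.
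\item $\cP_{N,n}(t)$ is the probability that at most $n$ particles of the perfect domain wall are found outside $\{0,\dots,N-1\}$ at time $t$.
\end{itemize}
For $n=0$ both are the usual Loschmidt echo.

Complex momenta $\theta=a+ib$ live on the cylinder $\cC=\mathbb C/2\pi\mathbb Z$, and $\TT=\{b=0\}$ is the unit circle. A \emph{loop} is a simple closed polygon that winds once around $\cC$. The mass of a measure is denoted by $|\nu|$, and its energy is
\[
I(\nu)=-\iint\ln\Big|2\sin\frac{\theta-\theta'}2\Big|\,\dd\nu(\theta)\,\dd\nu(\theta').
\]

\begin{main}[Planar limit]\label{main1}
Let $\tau>0$ and $0\le\eps<1$. If $n=n_N\ge2d-1$ and $n/N\to\eps$, then
\[
\lim_{N\to\infty}\frac{-\ln\cL_{N,n}(N\tau)}{2N^2}=\lim_{N\to\infty}\frac{-\ln\cP_{N,n}(N\tau)}{2N^2}=f(\tau,\eps),
\]
where
\begin{equation}\label{eq:maxmin}
f(\tau,\eps)=\sup_{\Gamma}\ \min_{\nu_1,\nu_2}\Big\{I(\nu_1+\nu_2)-\tau\int\im\omega\,\dd\nu_2\Big\}.
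\end{equation}
Here $\Gamma$ runs over loops, and $\nu_1,\nu_2$ are positive measures on $\TT$ and $\Gamma$ respectively, with $|\nu_1|+|\nu_2|=1$ and $|\nu_1|\le\eps$. For the XX chain the statement also holds with $n=0$, for almost every $\tau$.
\end{main}

The limit is along all integers. In the XX chain, allowing one impurity thus removes the difference between even and odd $N$.

\begin{main}[Onset of planar decay]\label{main2}
For $0\le\eps<1$ define $\tau_*=\tau_*(\eps)$ by
\[
\int_0^{2\pi}\min\big(1,\tau_*|\omega'(a)|\big)\frac{\dd a}{2\pi}=\eps .
\]
Then $f(\tau,\eps)=0$ for $\tau\le\tau_*$. For $\tau>\tau_*$ it is positive and continuously differentiable in $\tau$.
\end{main}

So every chain in our class has a DQPT at $\tau_*$ when $\eps>0$, and no cusp can occur at a later time.

For the XX chain with $0\le\eps<2/\pi$ we have $\tau_*=\pi\eps/4$. Let $K,E$ be the complete elliptic integrals, let $k'=\sqrt{1-k^2}$, and put
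\[
P(k)=E(k)-k'^2K(k)=\int_0^{\arcsin k}\sqrt{k^2-\sin^2a}\,\dd a .
\]
For $\tau>\tau_*$ define $k=k(\tau,\eps)\in(0,1]$ by $P(k')=\tau_*/\tau$, and set
\begin{align}
F(\tau,\eps)&=\tau^2\Big[k^2-\frac4\pi P(k)P(k')\Big],\label{eq:F}\\
\Theta(\tau,\eps)&=\min_{s\ge0}\Big[2\tau P(k)+2\tau\int_0^s\sqrt{\cosh^2b-k^2}\,\dd b-s\Big].\label{eq:Theta}
\end{align}
The function $F$ is real analytic in $\tau>\tau_*$.

\begin{main}[The critical line]\label{main3}
For the XX chain with $0\le\eps<2/\pi$, the function $\Theta(\cdot,\eps)$ has a unique zero $\tau_c(\eps)$ in $(\tau_*,\frac12)$, and $f=F$ for $\tau_*<\tau\le\tau_c$.
\end{main}

The time $\tau_c(\eps)$ increases with $\eps$ and tends to $\frac12$ as $\eps\to2/\pi$. At $\eps=0$ we have $k=1$, $F=\tau^2$ and $\tau_c=\max_s s/(2\cosh s)=\tau_{\rm cr}$.

\begin{main}[Order of the transitions]\label{main4}
In the same setting there is $C_\eps>0$ such that
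\[
\partial_\tau(f-F)\sim-C_\eps\,\frac{\tau-\tau_c}{|\ln(\tau-\tau_c)|}\qquad(\tau\downarrow\tau_c),
\]
and $C_0=2(1+4\tau_{\rm cr}^2)/\tau_{\rm cr}^2$. If $\eps>0$, then also $f\sim4(\tau-\tau_*)^2/|\ln(\tau-\tau_*)|$ as $\tau\downarrow\tau_*$.
\end{main}

\subsection{Relation with earlier works}

The planar scaling of the echo was proposed in \cite{KLM}. The transition at $\tau_{\rm cr}$ was located in \cite{PST} and described there as third order. Bezzaz et al.\ \cite{Bezzaz} found the late-time saddle of the clean XX chain and obtained a logarithmic singularity instead. Main result \ref{main4} at $\eps=0$ proves their formula (10), constant included, with $f$ understood as in main result \ref{main1}. In particular, the singularity is stronger than a finite jump of $f'''$.

For a single domain wall, Moriya, Nagao and Sasamoto \cite{MNS} expressed the large deviations of the current through elliptic integrals. Formula \eqref{eq:F} is the counterpart for two independent walls, and we claim no priority for it. What is new is its exact range of validity and the transition that ends it. A logarithmic singularity of the same shape occurs in ground-state counting statistics \cite{PPGA}.

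At $\eps=0$, \eqref{eq:maxmin} is a max--min problem of the kind introduced by Stahl \cite{Stahl} and by Gonchar and Rakhmanov \cite{GR}; see \cite{Bertola,KS} for existence results. The orthogonal polynomials related to the clean XX chain were analysed by Riemann--Hilbert methods in \cite{Deano,CS,BCD}. These works do not treat the singular values, which are needed for $\eps>0$.

\section{Techniques and sketch of the proofs}

Section \ref{sec:setup} reduces both echoes to the product of the $N-n$ largest singular values of a Toeplitz matrix. Section \ref{sec:planar} finds the distribution of these singular values on the exponential scale.

Moving the integration contour to any loop gives an upper bound, in the spirit of Parfenov's estimates for Hankel operators \cite{Parfenov}. The difficulty is to show that no further cancellation occurs on the best loop. We encode that loop in an energy-minimizing map from $\cC$ to a tripod, with an obstacle on $\TT$ that represents the impurities. This problem is convex, so no ansatz for the cuts is needed. We use the theory of maps into trees \cite{GS,KoS}, its link with quadratic differentials \cite{Wolf}, and variations familiar from segregation problems \cite{CTV}.

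Further cancellation would produce three almost holomorphic functions with sum zero, one for each leg of the tripod. We combine them into one subharmonic function, which violates the maximum principle. This step replaces the lower bound of Gonchar and Rakhmanov.

Section \ref{sec:onset} derives main result \ref{main2} from the variational formula. Section \ref{sec:XX} analyses the map for the XX chain.

\part*{Detailed statements and proofs}
\addcontentsline{toc}{part}{Detailed statements and proofs}

\section{Setup: Loschmidt echo and singular values}\label{sec:setup}

Let $w=e^{-it\omega}=\sum_j\hat w_je^{ij\theta}$ and $T=T_N=(\hat w_{x-y})_{0\le x,y<N}$. The matrix $T$ is complex symmetric, with singular values $1\ge\sigma_1\ge\dots\ge\sigma_N$. By Wick's theorem, $\langle S|e^{-itH}|S\rangle$ is the principal minor $\det T_S$. Put
\[
m=N-n,\qquad\Pi_m=\sigma_1\cdots\sigma_m .
\]

\begin{lem}\label{lem:reduce}
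For $1\le m\le N$,
\[
(2N)^{-5N}\sigma_m^2\Pi_m^2\le\cL_{N,n}\le\Pi_m^2\le\cP_{N,n}\le2^N\Pi_m^2 .
\]
\end{lem}

\begin{proof}
The number of particles that remain in the window has generating function $\det(1+(s-1)T^*T)$ \cite{Klich}. It is therefore a sum of independent Bernoulli variables with means $\sigma_i^2$, which gives the bounds on $\cP_{N,n}$. A minor of size $j\ge m$ is at most $\Pi_j\le\Pi_m$, which gives the upper bound on $\cL_{N,n}$.

For the lower bound we use symmetric pivoting \cite{BP}. By continuity we may assume that $T$ is invertible. Suppose that $T_S$ is invertible and $|S|=j$. The largest modulus $\alpha$ of an entry of the symmetric matrix $T_S^{-1}$ is at least $1/(N\sigma_j)$. Either a diagonal entry has modulus at least $\alpha/2$, or a principal $2\times2$ minor has modulus at least $3\alpha^2/4$. By Jacobi's identity we can delete one or two sites from $S$, multiplying $|\det T_S|$ by at least $(2N\sigma_j)^{-1}$ per site.

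Starting from the full window, we obtain sets of sizes $j$ with $|\det T_S|\ge(2N)^{j-N}\Pi_j$. If the size $m$ occurs, we keep that set. Otherwise there is a step from $m+1$ to $m-1$. It gives $\Pi_{m-1}\ge(2N)^{-N}\Pi_{m+1}\sigma_{m+1}^{-2}$, that is, $\sigma_{m+1}\ge(2N)^{-N}\sigma_m$, and we keep the set of size $m+1$. In both cases $|\det T_S|\ge(2N)^{-2N}\sigma_m\Pi_m$. The mean is over at most $2^N$ sets.
\end{proof}

The next lemma shows that at most $2d-1$ singular values are smaller than exponential. Vectors are identified with polynomials in $z=e^{i\theta}$.

\begin{lem}\label{lem:wronski}
For each $\tau_0$ there is $C$ such that $\|Tp\|\ge e^{-CN}\|p\|$ whenever $0\le t\le\tau_0N$ and $\deg p\le N-2d$. In particular $\sigma_{N-2d+1}\ge e^{-CN}$.
\end{lem}

\begin{proof}
We use a Wronskian, as for semiclassical orthogonal polynomials. Let $\|p\|=1$ and $\delta=\|Tp\|$, and write $\lesssim$ for inequality up to a factor $e^{CN}$. Split $pw=X_-+X_0+X_+$ into the powers of $z$ below $0$, in $[0,N-1]$, and above $N-1$. Then $\|X_0\|=\delta$. The operator
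\[
LX=pX'-(p'-it\omega'p)X=p^2w\,\big(X/(pw)\big)',\qquad{}'=\dd/\dd\theta,
\]
annihilates $pw$. Now $LX_-$ contains only powers below $N-d$, and $LX_+$ only powers from $N-d$ on. Hence $LX_+$ is a truncation of the Laurent polynomial $-LX_0$, and $|LX_+|\lesssim\delta$ on $1\le|z|\le2$.

There is a circle $|z|=r\in[1,2]$ on which $|p|\gtrsim1$. Indeed, the Mahler measure of $p$ is at least $2^{-N}$, and for each zero $z_j$ the mean over $r$ of $\ln\big(|r-|z_j||/\max(1,|z_j|)\big)$ is bounded below. Integrating $(X_+/(pw))'$ along this circle gives a constant $c$ with $|X_+-c\,pw|\lesssim\delta$ there. In the $L^2$ norm of the circle, orthogonality yields
\[
|1-c|\,\|X_+\|_r\lesssim\delta,\qquad|c|\,\|X_-+X_0\|_r\lesssim\delta .
\]
So $\|X_0+X_+\|_r\lesssim\delta$ or $\|X_-+X_0\|_r\lesssim\delta$.

Write $w=w_+w_-$, where $\ln w_\pm$ is a polynomial in $z^{\pm1}$. Then $pw_+$ is the part of $(X_0+X_+)/w_-$ with nonnegative powers, and $pw_-$ is the part of $(X_-+X_0)/w_+$ with powers below $N$. In either case $1\le\|p\|_r\lesssim\delta$.
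\end{proof}

\section{The planar limit}\label{sec:planar}

\subsubsection*{Statement of the result}

From now on $t=N\tau$ and $v=\im(\tau\omega)$, so that $|w|=e^{Nv}$. The function $v$ is harmonic, and vanishes on $\TT$ when $\tau$ is real. For $\mu>0$ put $\lambda=e^{N\mu}$ and
\[
\Phi_N(\tau,\mu)=\frac1{N^2}\sum_i\ln^+(\lambda\sigma_i),\qquad
\Phi(\tau,\mu)=\inf_\Gamma\sup_{\nu_1,\nu_2}\Big\{\int(v+\mu)\,\dd\nu_2-I(\nu_1+\nu_2)\Big\}.
\]
Here $\nu_1$ lives on $\TT$, $\nu_2$ lives on $\Gamma$, and their total mass is $1$. These definitions also make sense for complex $\tau$.

\begin{thm}\label{thm:sv}
For all $\tau,\mu>0$ we have $\Phi_N(\tau,\mu)\to\Phi(\tau,\mu)$. For complex $\tau$ we have $\limsup\Phi_N\le\Phi$.
\end{thm}

\subsection{Gram determinants and the upper bound}

Let $V_N$ be spanned by the functions $e^{ij\theta}$ with $j\in\mathbb Z+\frac{N-1}2$ and $|j|<N/2$. Moduli and pairwise products of its elements are single-valued on $\cC$. Put
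\[
\|p\|_\TT^2=\int_\TT|p|^2\frac{\dd\theta}{2\pi},\qquad B(p,\tilde p)=\lambda\int_\TT p\,\tilde p\,w\,\frac{\dd\theta}{2\pi}.
\]
The matrix of $B$ is $\lambda T$ with its rows reversed. Take any Hermitian norm on $V_N$, with Gram matrix $G$ in the basis $e^{ij\theta}$. Let $A$ and $M=M^t$ be the matrices of $\|\cdot\|_\TT^2$ and $B$ in a basis that is orthonormal for this norm. A change of basis gives
\begin{equation}\label{eq:block}
\det\cM=\frac{\prod_i(1+\lambda^2\sigma_i^2)}{(\det G)^2}=\frac{e^{2N^2\Phi_N+O(N)}}{(\det G)^2},\qquad
\cM=\begin{pmatrix}A&-M^*\\M&\bar A\end{pmatrix}.
\end{equation}

We use the classical limit for log-gases with positive weight; see \cite{ST} and \cite[\S2.6]{AGZ}. Let $\Sigma\subset\cC$ be a finite union of segments with arc length, or a compact subcylinder with area. Let $Q$ be bounded on $\Sigma$ and continuous off a finite set. The Gram matrix in $L^2(\Sigma,e^{NQ})$ then satisfies
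\begin{equation}\label{eq:laplace}
\frac{\ln\det G}{N^2}\longrightarrow\sup\Big\{\int Q\,\dd\nu-I(\nu):\ \nu\text{ a probability measure on }\Sigma\Big\}.
\end{equation}
Indeed, Andr\'eief's identity makes $\det G$ a log-gas partition function in the variable $e^{i\theta}$. The discontinuities of $Q$ are handled by monotone approximation, since measures of finite energy have no atoms.

For a loop $\Gamma$ choose the squared norm $\|p\|_\TT^2+\int_\Gamma|p|^2e^{N(v+\mu)}|\dd\theta|/2\pi$. Then $\|A\|\le1$, and moving the contour in $B$ to $\Gamma$ gives $\|M\|\le1$. Thus $\det\cM\le4^N$. By \eqref{eq:block} and \eqref{eq:laplace}, $\limsup\Phi_N\le\Phi$ for every complex $\tau$.

\subsection{Equilibrium maps}

The tripod $Y$ consists of three half-lines, the legs $0$, $+$ and $-$, joined at a centre. Write $|y|$ for the distance to the centre. Put $y_i=|y|$ if $y$ is on leg $i$, and $y_i=0$ otherwise. The functions
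\[
\beta_i(y)=|y|-2y_i,\qquad i\in\{0,+,-\},
\]
are convex along geodesics, and the sum of any two is nonnegative.

Fix $\tau,\mu>0$. With a map $u:\cC\to Y$ we associate
\[
\psi=\beta_0(u),\qquad h=\psi-v-\mu,\qquad g=h-|b|,\qquad\Lambda=\{\theta\in\TT:\psi=\mu\}.
\]

\begin{dfn}
A continuous map $u$ is an \emph{equilibrium map} if the following hold.
\begin{itemize}
\item[(E1)] $\psi$ is subharmonic, and $\psi\le\mu$ on $\TT$.
\item[(E2)] Apart from a set with no accumulation point in $\cC\setminus\Lambda$, every point of $\cC\setminus\Lambda$ has a neighbourhood that is mapped into two legs $i,j$, and on which $\beta_i(u)=-\beta_j(u)$ is harmonic.
\item[(E3)] $g$ is bounded, and $u_\mp=0$ when $\pm b$ is large.
\end{itemize}
\end{dfn}

For such a map, $\psi$ is harmonic for large $|b|$, and also wherever $\psi\neq0$ off $\Lambda$. Hence
\[
\nu=\Delta h/4\pi=\nu_1+\nu_2
\]
is a compactly supported probability measure, with $\nu_1$ on $\Lambda$ and $\nu_2$ on $\{\psi=0\}$. By Liouville's theorem,
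\begin{equation}\label{eq:pot}
h(\theta)=2\int\ln\Big|2\sin\frac{\theta-\theta'}2\Big|\,\dd\nu(\theta')+c_h ,
\end{equation}
where $c_h$ is the mean of the limits of $g$ at the two ends. Define
\begin{equation}\label{eq:energy}
\cE(u)=-I(\nu)-\int h\,\dd\nu=\frac12\int(v+\mu)\,\dd\nu_2-\frac{c_h}2 .
\end{equation}

Choose $\cC_0=\{|b|\le R_0\}$ so that $u_\mp=0$ and $h$ is harmonic for $\pm b>R_0-2$. For $\eta>0$, the two closed sets $\{u_\pm\ge\eta\}\cup\{\pm b\ge R_0\}$ are disjoint. Take a smooth function equal to $\pm1$ on them. A regular level set between these values separates the two ends, so one of its components winds around $\cC$. After polygonal approximation,
\begin{equation}\label{eq:loop}
\text{for every }\eta>0\text{ there is a loop in }\cC_0\text{ on which }\psi<\eta .
\end{equation}

\begin{lem}\label{lem:test}
Let $\varphi$ be Lipschitz with compact support, and let $\tau'\in\mathbb C$, $\mu'>0$, $\eta\ge0$. Suppose that $h-\varphi\le0$ on $\TT$, and that $h-\varphi+\im(\tau'\omega)+\mu'\le\eta$ on some loop. Then
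\[
\Phi(\tau',\mu')\le\cE(u)+\int\varphi\,\dd\nu+\frac1{8\pi}\int|\nabla\varphi|^2+\eta .
\]
The same holds with $h=|b|$, with $\nu$ uniform on $\TT$, and with $\cE(u)$ replaced by $0$.
\end{lem}

\begin{proof}
For this loop, the functional defining $\Phi$ is at most $\eta-I(\nu')-\int(h-\varphi)\dd\nu'$, where $\nu'$ is the total measure. By \eqref{eq:pot},
\begin{equation}\label{eq:square}
-I(\nu')-\int h\,\dd\nu'=\cE(u)-I(\nu'-\nu).
\end{equation}
If $U$ is the potential of $\nu'-\nu$, then $I(\nu'-\nu)=\frac1{2\pi}\int|\nabla U|^2$. Integration by parts gives
\[
\int\varphi\,\dd(\nu'-\nu)\le\frac1{2\pi}\int|\nabla\varphi||\nabla U|\le I(\nu'-\nu)+\frac1{8\pi}\int|\nabla\varphi|^2 .
\]
Only \eqref{eq:pot} was used, and it holds for $h=|b|$ with $c_h=0$.
\end{proof}

Taking $\varphi=0$ and using \eqref{eq:loop} gives $\Phi(\tau,\mu)\le\cE(u)$.

\subsection{Existence}

Realize $Y$ as the three positive half-axes of $\mathbb R^3$. An $H^1$ map into $Y$ satisfies $|\nabla u|=|\nabla\beta_i(u)|$ almost everywhere, for each $i$. For $R\ge3$, minimize $\int|\nabla u|^2$ over $H^1$ maps $\{|b|\le R\}\to Y$, subject to
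\[
\psi\le\mu\ \text{ on }\TT,\qquad g=0\ \text{ and }\ u_\mp=0\ \text{ on }b=\pm R .
\]

\begin{prop}\label{prop:exist}
The minimizer exists and is unique. Every sequence of minimizers, with $R\to\infty$ and parameters tending to $(\tau,\mu)\in(0,\infty)^2$, has a subsequence that converges locally uniformly to an equilibrium map. For such a limit, the function
\[
q=(\psi_b+i\psi_a)^2
\]
is holomorphic off $\Lambda$, and the exceptional points in {\rm(E2)} are zeros of $q$. The height $R_0$ can be chosen locally uniformly in $(\tau,\mu)$.
\end{prop}

We call these limits \emph{minimal maps}. By a diagonal argument, a sequence of minimal maps whose parameters converge in $(0,\infty)^2$ has a subsequence that converges to a minimal map.

\begin{proof}
Constants below are independent of $R$ and locally uniform in $(\tau,\mu)$.

\emph{Step 1: the minimizer.} Since $\Delta|b|$ is twice arc length on $\TT$, the energy equals
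\[
\int|\nabla g|^2-4\int_\TT g\,\dd a
\]
up to an additive constant. Both terms are nonnegative. One competitor has $g=-\mu(1-|b|)^+$, and uses the legs $0,\pm$ for $\pm b>0$. So a minimizer exists by the direct method, and it is bounded in $H^1$ on compact sets.

The midpoint map of two minimizers $u,\tilde u$ is admissible, by convexity of $\beta_0$. Its energy is smaller by at least $\frac14\int|\nabla\operatorname{dist}(u,\tilde u)|^2$ \cite{KoS}. Hence $u=\tilde u$.

Let $D_r$ be a disc that is centred on $\TT$ or disjoint from it. Replace $u$ in $D_r$ by the geodesic cone over its boundary values, with vertex $u(\theta_1)$ for some $\theta_1\in\partial D_r$. In the first case take $\theta_1\in\TT$, so that the constraint is preserved. This gives $\int_{D_r}|\nabla u|^2\le Cr\int_{\partial D_r}|\nabla u|^2$ for almost every $r$. By Morrey's lemma, $u$ obeys uniform H\"older bounds on compact sets.

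\emph{Step 2: variations.} Let $\chi\ge0$ be a test function. Move $u(\theta)$ a distance $s\chi(\theta)$ towards the far end of leg $i$. This replaces $\beta_i(u)$ by $\beta_i(u)-s\chi$. For $i=0$ it is always admissible. For $i=\pm$ it is admissible for small $s>0$ if $\chi$ is supported off $\Lambda$. Hence $\psi$ is subharmonic, and all three $\beta_i(u)$ are subharmonic off $\Lambda$. Small changes of variable supported off $\Lambda$ are admissible too, so the Hopf differential $q$ is holomorphic there.

\emph{Step 3: bounds at the ends.} The maximum principle on $0<|b|<R$ gives $g\le0$. On $1<b<R$ the function
\[
\beta_+(u)+b+v+\mu=2u_--g
\]
is subharmonic. It vanishes at $b=R$ and is bounded at $b=1$. So $|g|+u_-\le C$ for $b\ge1$, and likewise $|g|+u_+\le C$ for $b\le-1$.

\emph{Step 4: the limit.} A subsequence converges locally uniformly. Continuous subharmonic functions that converge locally uniformly also converge in $H^1_{\rm loc}$. So the conclusions of Steps 2 and 3 hold for the limit. In particular (E1) holds.

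Near a point off $\Lambda$ where $q\neq0$, choose a conformal coordinate $x_1+ix_2$ with $\dd(x_1+ix_2)^2=-q\,\dd\theta^2$. Then $u$ depends only on $x_1$, it has unit speed, and all $\beta_i(u)$ are convex in $x_1$. Thus $|u|=\max_i\beta_i(u)$ vanishes at most once, and is affine where it does not vanish. If $u$ arrived at the centre and left it along the same leg $i$, then $\beta_i(u)$ would not be convex. So $u$ is a geodesic in $x_1$, which gives (E2). On a component where $q\equiv0$ the map is constant, and (E2) is trivial.

Finally, $\int|\nabla g|^2\le C$ and $|\nabla v|\asymp e^{d|b|}$ for large $|b|$. The mean value property of $q$ then gives $|q|\asymp e^{2d|b|}$. Suppose that $u_->0$ at a point with $b$ large. Where it is positive, $u_-$ is harmonic with gradient of length $|q|^{1/2}$. Following the gradient for unit length contradicts $u_-\le C$. The other end is the same, so (E3) holds.
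\end{proof}

\subsection{Absence of cancellations}

Let $u$ be any equilibrium map, and put $\|p\|_h^2=\int_{\cC_0}|p|^2e^{-Nh}\,\dd a\,\dd b$. Then
\begin{equation}\label{eq:BM}
\sup_\cC|p|^2e^{-Nh}\le e^{o(N)}\|p\|_h^2\qquad(p\in V_N).
\end{equation}
For $|b|\le R_0-1$ this follows from the submean inequality on small discs and the continuity of $h$. Elsewhere $\ln|p|^2-Nh$ is subharmonic and bounded above, so the maximum principle applies.

\begin{lem}\label{lem:core}
Let $\delta,\eta\in(0,\frac15)$. For large $N$ there is no subspace of $V_N$ of dimension at least $5\delta N$ all of whose elements satisfy
\[
\|p\|_\TT\le e^{-\eta N}\|p\|_h,\qquad|B(p,\tilde p)|\le e^{-\eta N}\|p\|_h\|\tilde p\|_h\quad\text{for all }\tilde p\in V_N .
\]
\end{lem}

\begin{proof}
Suppose that such subspaces exist for infinitely many $N$.

\emph{Step 1: three functions with sum zero.} By the Riesz theorem, $B(p,\tilde p)=\int_{\cC_0}\tilde p\,\zeta\,\dd a\,\dd b$, where $\zeta=\overline{p_*}e^{-Nh}$ for some $p_*\in V_N$. We set $\zeta=0$ off $\cC_0$. The function $\zeta$ depends linearly on $p$. For $p$ in the subspace, \eqref{eq:BM} gives
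\begin{equation}\label{eq:zeta}
|\zeta|\le e^{-\eta N+o(N)}e^{-Nh/2}\|p\|_h .
\end{equation}
Write $\lambda pw=\sum_jc_je^{ij\theta}$. Then $|c_j|\le\lambda\|p\|_\TT$, and
\begin{equation}\label{eq:cj}
c_j=\int_{\cC_0}\zeta\,e^{-ij\theta}\,\dd a\,\dd b
\end{equation}
for $|j|<N/2$. Let $j_0$ be the first frequency with $j_0\ge(\frac12+\delta)N$. We require that \eqref{eq:cj} hold for all $|j|<j_0$, and that $p$ contain only frequencies $|j|\le(\frac12-\delta)N$. These are at most $4\delta N+4$ linear conditions, so some $p$ in the subspace with $\|p\|_h=1$ satisfies them. Define $W_0=-\lambda pw$ and
\[
W_\pm(\theta)=\sum_{\pm j\ge j_0}c_je^{ij\theta}-\int_{\cC_0}\zeta(\theta')\,\frac{e^{\pm ij_0(\theta-\theta')}}{1-e^{\pm i(\theta-\theta')}}\,\dd a'\dd b' .
\]
The two kernels add up to $-\sum_{|j|<j_0}e^{ij(\theta-\theta')}$. Therefore
\[
W_0+W_++W_-=0,\qquad\bar\partial W_\pm=\mp i\pi\zeta .
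\]

\emph{Step 2: an interior maximum.} Put
\[
D_N=\max_{i\in\{0,+,-\}}\Big[\frac2N\ln|W_i|-v-\mu-\beta_i(u)\Big].
\]
The term $i=0$ equals $\frac2N\ln|p|-h$. Since $\|p\|_h=1$, we have $\max_{\cC_0}D_N\ge-o(1)$.

For $b\ge R_0+1$ we have $\beta_+(u)=-\psi$, so the term $i=+$ equals $\frac2N\ln|W_+|+h$. In this region $|p|\le e^{CN+(1/2-\delta)Nb}$ and $|W_+|\le e^{CN-(1/2+\delta)Nb}$. Both terms are thus at most $C-2\delta b$. So is the third, because $|W_-|\le|W_0|+|W_+|$ and $\beta_-(u)=|u|$. The other end is the same. We can therefore fix $R>R_0+2$ such that $D_N\le-1$ for $|b|\ge R-1$.

Multiply $p$ by a constant so that $\max D_N=0$. The constant is at most $e^{o(N)}$, so all upper bounds survive. Let
\[
D(\theta)=\max\Big(-\eta,\ \limsup_{N\to\infty,\ \theta'\to\theta}D_N(\theta')\Big).
\]
This function is upper semicontinuous. It attains the value $0$, and it equals $-\eta$ for $|b|\ge R$. To get a contradiction we show that it is subharmonic.

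\emph{Step 3: subharmonicity.} Work in a small disc on which $h$ varies by less than $\eta/2$. Add to $W_\pm$ the integrals $\pm i\int\zeta(\theta')(\theta-\theta')^{-1}\dd a'\dd b'$ over the disc. The three functions become holomorphic, and their sum is still zero. By \eqref{eq:zeta} and $\beta_0+\beta_\pm\ge0$, the added terms have size at most $-\frac32\eta+o(1)$ on the scale of $D_N$. So they do not change $D$.

Let $\ell_i$ be the upper limit of $\frac2N\ln|W_i|-v-\mu$ for the corrected functions, taken as in the definition of $D$. Each $\ell_i$ is subharmonic or identically $-\infty$. For $\{i,j,l\}=\{0,+,-\}$ we have $\ell_l\le\max(\ell_i,\ell_j)$, and
\[
D=\max\big(-\eta,\ \ell_0-\beta_0(u),\ \ell_+-\beta_+(u),\ \ell_--\beta_-(u)\big).
\]
There are three kinds of points.
\begin{itemize}
\item Near a regular point of (E2), with legs $i,j$, we have $\beta_l(u)=|u|\ge\beta_i(u),\beta_j(u)$. So the term $l$ can be dropped. The other two terms are subharmonic.
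\item Near a point of $\Lambda$, the map lies on an open leg, say $+$. Since $h=0$ on $\Lambda$, the bound on $\|p\|_\TT$ gives $\ell_0-\beta_0(u)\le-2\eta+|b|-h<-\eta$. The term $-$ can be dropped as before. Hence $D=\max(-\eta,\ell_++\psi)$, which is subharmonic by (E1).
\item The remaining points are isolated, and $D$ is bounded, so $D$ extends subharmonically across them. The extension has the right value, because each $\ell_i$ equals its upper limit along punctured neighbourhoods.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sv}]
Apply \eqref{eq:block} to the norm $\|\cdot\|_h$. By \eqref{eq:laplace} and \eqref{eq:square}, $N^{-2}\ln\det G\to\cE(u)$. By \eqref{eq:BM}, (E1) and \eqref{eq:loop}, we have $\|A\|,\|M\|\le e^{o(N)}$. Since $g$ is bounded, $A\ge e^{-CN}$. The Hermitian part of $\cM$ is $A\oplus\bar A$, so all singular values of $\cM$ are at least $e^{-CN}$.

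Suppose that $(x,y)$ is a unit vector with $\|\cM(x,y)\|\le e^{-4\eta N}$. Then $x^*Ax+y^*\bar Ay\le e^{-4\eta N}$, and hence $\|Mx\|^2+\|M^*y\|^2\le e^{-4\eta N+o(N)}$. So the form
\[
(A+M^*M)\oplus\overline{(A+M^*M)}
\]
is smaller than $e^{-2\eta N}$ on this vector. By Lemma \ref{lem:core}, $A+M^*M$ has fewer than $5\delta N$ eigenvalues below $e^{-2\eta N}$. Therefore $\cM$ has fewer than $10\delta N$ singular values below $e^{-4\eta N}$, and
\[
\ln\det\cM\ge-(8\eta+10C\delta)N^2 .
\]
As $\delta$ and $\eta$ are arbitrarily small, $\liminf\Phi_N\ge\cE(u)\ge\Phi\ge\limsup\Phi_N$.
\end{proof}

The proof also shows that $\Phi(\tau,\mu)=\cE(u)$ for \emph{every} equilibrium map.

\subsection{Proof of main result \ref{main1}}

Put $x_i=-N^{-1}\ln\sigma_i$. Lemma \ref{lem:wronski} gives $x_m\le C$. By Lemma \ref{lem:reduce}, both rates equal $-N^{-2}\ln\Pi_m+o(1)$. Moreover
\[
-\frac{\ln\Pi_m}{N^2}=\frac1N\sum_{i\le m}x_i=\max_{\mu\ge0}\Big[\frac mN\mu-\Phi_N(\tau,\mu)\Big],
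\]
with the maximum at $\mu=x_m$. The functions $\Phi_N$ are convex and $1$-Lipschitz in $\mu$, and vanish at $0$. So the rates converge to
\begin{equation}\label{eq:legendre}
f(\tau,\eps)=\max_{\mu\ge0}\big[(1-\eps)\mu-\Phi(\tau,\mu)\big],\qquad\Phi(\tau,0):=0 ,
\end{equation}
and there is a maximizer in $[0,C]$. Inserting the definition of $\Phi$ gives
\[
f=\sup_\Gamma\ \sup_{\mu>0}\ \min_{\nu_1,\nu_2}\Big\{I(\nu_1+\nu_2)-\int v\,\dd\nu_2+\mu(|\nu_1|-\eps)\Big\}.
\]
For fixed $\Gamma$, the functional is convex and lower semicontinuous on a compact convex set of measures. The minimax theorem lets us take the supremum over $\mu$ first, which gives \eqref{eq:maxmin}.

\subsubsection*{The XX chain without impurities}

Let $T^\circ$ be $T$ without its row $0$. By symmetry under $x\mapsto N-1-x$, Lemma \ref{lem:wronski} applies to polynomials without constant term. So the least singular value of $T^\circ$ is at least $e^{-CN}$. By interlacing, the product $\Pi^\circ$ of its singular values is at least $e^{-CN}\Pi_{N-1}$.

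Let $p$ be a unit vector in $\ker T^\circ$. We have $\partial_t\hat w_j=i(\hat w_{j-1}+\hat w_{j+1})$. When $\det T$ is differentiated row by row, only the first and last rows contribute, and they contribute equally. Hence
\[
|\det T|=\Pi^\circ\,|\widehat{(pw)}_0|,\qquad|\partial_t\det T|=2\Pi^\circ\,|\widehat{(pw)}_{-1}| .
\]
These two coefficients are the only possibly nonzero entries of $T_{N+1}(zp)$. A second application of Lemma \ref{lem:wronski} gives
\[
|\det T|+|\partial_t\det T|\ge e^{-CN}\Pi_{N-1}.
\]
As a function of $\tau$, $\det T$ is entire, equals $1$ at $0$, and is bounded by $e^{2N^2|\tau|}$. By the Poisson--Jensen formula, its logarithmic derivative on a bounded interval is $\sum_j(\tau-\tau_j)^{-1}+O(N^2)$, with $O(N^2)$ zeros $\tau_j$. This is $O(N^6)$ outside a set of measure $O(N^{-2})$. By the Borel--Cantelli lemma, for almost every $\tau$ and all large $N$ we have $e^{-C'N}\Pi_{N-1}\le|\det T|\le\Pi_{N-1}$. The case $n=0$ thus follows from the case $n=1$.\qed

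\section{Onset of planar decay}\label{sec:onset}

\subsubsection*{The threshold}

Let $c(a)=\tau|\omega'(a)|$ and $\eps_*=\int\min(1,c)\,\dd a/2\pi$. Since $\omega'$ has zeros, $\eps_*$ increases strictly with $\tau$, from $0$ to $1$. By \eqref{eq:legendre}, the threshold in main result \ref{main2} follows from
\[
(1-\eps_*)\mu\le\Phi(\tau,\mu)\ \text{ for all }\mu>0,\qquad\Phi(\tau,\mu)\le(1-\eps_*)\mu+o(\mu)\ \text{ as }\mu\downarrow0 .
\]

The measure $\sum_j|\hat w_j|^2\delta_{j/N}$ has characteristic function $\int w(a+s/N)\overline{w(a)}\,\dd a/2\pi$. So it tends to the law of $-\tau\omega'$, and
\[
\frac1N\sum_i\sigma_i^2=\sum_j\Big(1-\frac{|j|}N\Big)^+|\hat w_j|^2\longrightarrow1-\eps_* .
\]
Since $\sigma_i\le1$, at least $(1-\eps_*-o(1))N$ singular values exceed $N^{-1/2}$. This proves the first inequality.

For the second, take a continuous piecewise linear function $y(a)$ with $0\le y\le1/|1-c|$, vanishing near the zeros of $\omega'$. Put $s=-b\,\sgn\omega'(a)/\mu$, and let $\Gamma$ be the loop $b=-\mu y(a)\sgn\omega'(a)$. With a fixed cutoff $\chi(b)$ equal to $1$ near $0$, set
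\[
\varphi=\mu\chi(b)\Big[1-|1-c|\,y+2(1-c)^+\min(s^+,y)\Big].
\]
Then $\varphi\ge0$ on $\TT$. On $\Gamma$ we have $|b|+v+\mu=\mu(1+(1-c)y)+O(\mu^2)=\varphi+O(\mu^2)$. Lemma \ref{lem:test} with $h=|b|$ gives
\[
\Phi(\tau,\mu)\le\mu\int\Big[1-|1-c|\,y+\big((1-c)^+\big)^2y\Big]\frac{\dd a}{2\pi}+O(\mu^2).
\]
As $y\to1/|1-c|$ almost everywhere, the integral tends to $1-\eps_*$.

\subsubsection*{Absence of cusps}

Let $u$ be an equilibrium map for $(\tau,\mu)$, and put $Z=\int\omega\,\dd\nu_2$. Choose a cutoff $\chi$ that vanishes near $\Lambda$ and equals $1$ on $\cC_0\cap\{\psi\le\mu/2\}$. Apply Lemma \ref{lem:test} to $\varphi=\chi\cdot(\mu'-\mu+\im(s\omega))$ and the loops \eqref{eq:loop}. For small $s\in\mathbb C$ and small $\mu'-\mu$ we get
\begin{equation}\label{eq:super}
\Phi(\tau+s,\mu')\le\Phi(\tau,\mu)+(\mu'-\mu)|\nu_2|+\im(sZ)+O(|s|^2+|\mu'-\mu|^2).
\end{equation}
Since $\Phi$ is convex in $\mu$, this gives $\partial_\mu\Phi=|\nu_2|$. Hence
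\begin{equation}\label{eq:mass}
\mu>0\text{ is a maximizer in \eqref{eq:legendre} if and only if }|\nu_1|=\eps .
\end{equation}

Fix $\eps$ and $\tau>\tau_*$. Every maximizer satisfies $\mu\ge f>0$. We claim that $Z$ depends neither on the maximizer nor on the map. The function $L_N(s)=N^{-2}\ln\Pi_m$, evaluated at time $N(\tau+s)$, is subharmonic in $s$, because $\Pi_m$ is the norm of the $m$-th exterior power of $T$. It is locally bounded above, uniformly in $N$, and $L_N(0)\to-f$. Also $L_N(s)\le\Phi_N(\tau+s,\mu)-\mu m/N$. By Theorem \ref{thm:sv} and \eqref{eq:super}, two values $Z,\tilde Z$ would give
\[
\limsup L_N(s)\le-f+\min\big(\im(sZ),\im(s\tilde Z)\big)+O(|s|^2).
\]
If $Z\neq\tilde Z$, the mean of the right side over a small circle is less than $-f$. This contradicts the submean inequality and Fatou's lemma. So $Z=Z(\tau)$.

For real $s$, \eqref{eq:super} gives
\begin{equation}\label{eq:dini}
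f(\tau+s,\eps)\ge f(\tau,\eps)-s\im Z(\tau)-O(s^2).
\end{equation}
Let $\tau_j\to\tau$, and choose maximizers $\mu_j\le C$. By \eqref{eq:dini} they stay away from $0$. Along a subsequence, the corresponding minimal maps converge to a minimal map. The measures $\nu_1$ and $\nu_2$ converge separately, since they sit on different levels of $\psi$. By \eqref{eq:mass}, the limit of $\mu_j$ is a maximizer. By \eqref{eq:pot} and \eqref{eq:energy}, the energies converge. Thus $Z$ and $f$ are continuous in $\tau$.

By \eqref{eq:dini}, the continuous function $f+\int^\tau\im Z$ has nonnegative right Dini derivatives and nonpositive left ones. It is therefore constant. Since $\im\omega=0$ on $\TT$, we obtain
\begin{equation}\label{eq:fprime}
f':=\partial_\tau f=-\int\im\omega\,\dd\nu
\end{equation}
for every equilibrium map with $|\nu_1|=\eps$. This completes the proof of main result \ref{main2}.\qed

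\section{The XX chain}\label{sec:XX}

Now $v=2\tau\sin a\sinh b$. We fix $0\le\eps<2/\pi$ and take $\tau_*<\tau<\frac12$.

\subsection{The critical time and the spectral curve}

We have $P'(k)=kK(k)=k\int_0^\infty(\cosh^2b-k^2)^{-1/2}\dd b$. So the bracket in \eqref{eq:Theta} increases with $k$. Since $k$ is nondecreasing in $\tau$, we get $\partial_\tau\Theta>0$. At $k=0$ the bracket equals $2\tau\sinh s-s$. Hence $\Theta>0$ at $\tau=\frac12$. Near $\tau_*$ we have $\Theta<0$, since $k\to0$ if $\eps>0$, and $\tau\to0$ if $\eps=0$. This defines $\tau_c$.

Call a map \emph{symmetric} if it is invariant under $a\mapsto\pi-a$, and under $\theta\mapsto-\theta$ combined with the exchange of the legs $\pm$. Minimal maps are symmetric, by uniqueness in Proposition \ref{prop:exist}. For a symmetric equilibrium map with $|\nu_1|=\eps$, \eqref{eq:fprime} gives $\int e^{\pm i\theta}\dd\nu=if'/2$. Expanding \eqref{eq:pot}, we find
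\begin{equation}\label{eq:qasym}
q=(2\tau\sin\theta\pm1)^2-2\tau f'+O(e^{-|b|})\qquad(b\to\pm\infty).
\end{equation}
For $0<\kappa\le1$ let $r_\kappa(\theta)=\sqrt{\sin^2\theta-\kappa}$. We cut it along the arcs $\sin^2a\ge\kappa$ of $\TT$, and take $r_\kappa\sim\pm\sin\theta$ as $b\to\pm\infty$. It is even, and changes sign under $\theta\mapsto\theta+\pi$.

\begin{lem}\label{lem:curve}
For a minimal map with $|\nu_1|=\eps$ there is $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:curve}
q=(1+2\tau r_\kappa)^2-\gamma,\qquad\gamma=2\tau f'-4\tau^2\kappa .
\end{equation}
If $\eps=0$, then $\kappa=1$. If $\eps>0$ and $f'>0$, then
\begin{equation}\label{eq:masseq}
\eps=\int_{X+\gamma>0}\Big[\frac{1+X-\sqrt{(1-X)^2-4\gamma}}2\Big]^{1/2}\frac{\dd a}{2\pi},\qquad X=4\tau^2\sin^2a-2\tau f' .
\end{equation}
\end{lem}

\begin{proof}
Near $\Lambda$, the function $\mu-\psi$ is superharmonic, nonnegative on $\TT$, and harmonic off its zero set in $\TT$. This is the thin obstacle problem, whose solutions are $C^1$ up to $\TT$ from each side \cite[Ch.~9]{PSU}. Write the two boundary values of $\psi_b$ as $\tilde\rho\pm\rho$, and set $\rho=0$ off $\Lambda$. Then $\rho\ge0$ is continuous, and $\dd\nu_1=\rho\,\dd a/2\pi$.

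Let $q^*(\theta)=\overline{q(\bar\theta)}$. Where $\rho=0$, both $q$ and $q^*$ are continuous across $\TT$, and $q-q^*$ is imaginary. Where $\rho>0$, we have $\psi_a=0$. The boundary values of $q$ are then $(\tilde\rho\pm\rho)^2$, so crossing $\TT$ exchanges $q$ and $q^*$. Hence $q+q^*$ and $(q-q^*)^2$ are holomorphic on $\cC$. By \eqref{eq:qasym} and Liouville's theorem,
\[
q+q^*=8\tau^2\sin^2\theta+2-4\tau f',\qquad(q-q^*)^2=64\tau^2(\sin^2\theta-\kappa)
\]
for a real $\kappa$. In particular, $\sin^2a\le\kappa$ where $\rho=0$, and $\sin^2a\ge\kappa$ where $\rho>0$.

By symmetry $\psi(0)\le0$, so $\rho$ vanishes near $0$ and $\kappa>0$. If $\eps=0$, then $q-q^*$ is itself holomorphic, which forces $\kappa=1$. If $\eps>0$, then $\kappa<1$, and the open set $\{\rho>0\}$ equals $\{\sin^2a>\kappa\}=\{X+\gamma>0\}$. This proves \eqref{eq:curve}.

On $\{\rho>0\}$ we have $\rho^2+\tilde\rho^2=1+X$ and $\rho^2\tilde\rho^2=X+\gamma$. Since $X<1$, the discriminant $(1-X)^2-4\gamma$ decreases strictly towards the middle of each arc. It is nonnegative, so it can vanish only there. As $\rho=0$ at the ends of the arcs, $\rho^2$ is the smaller root throughout. This is \eqref{eq:masseq}.
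\end{proof}

\subsection{Solution in the first planar phase}

Let $\tau_*<\tau<\tau_c$ and $\mu=2\tau P(k)$, and define
\[
\phi(\theta)=\im\int_0^\theta(1+2\tau r_{k^2})\,\dd\theta .
\]
This function is continuous on $\cC$ and harmonic off the cuts. It is odd, and invariant under $a\mapsto\pi-a$. It equals $\pm\mu$ on the cut through $\pm\pi/2$, and $|\phi|<\mu$ on the rest of $\TT$.

In the strip $|a|<\pi/2$, off the cuts, $\sin^2\theta-k^2$ never lies in $[0,\infty)$. Hence $\phi_a=2\tau\im r_{k^2}>0$ there. For $s\ge0$, $\phi(\pi/2-is)$ is the bracket in \eqref{eq:Theta}. Since $\Theta<0$ and the bracket is convex, it has a first zero $s_1>0$, which is simple. Thus $\phi(\pi/2+ib)>0$ for $b>-s_1$, and $\phi(-\pi/2+ib)<0$ for $b<s_1$.

It follows that $\phi$ has exactly one zero on each horizontal segment of the strip with $|b|<s_1$. These zeros form an arc from $-\pi/2+is_1$ to $\pi/2-is_1$. Together with its mirror image, the arc forms a simple closed curve around $\cC$, on which $\nabla\phi\neq0$. The function $\phi$ is positive just above the curve and negative just below it. The cut through $\pi/2$ lies above the curve, and the other cut lies below.

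Define $u$ above the curve by $u_-=0$ and $\psi=\phi$. Below the curve set $u_+=0$ and $\psi=-\phi$. Near the curve, $u$ lies on the legs $\pm$ and $\beta_-(u)=\phi$ is harmonic. Across the cuts, $\psi_b$ jumps by $4\tau\sqrt{\sin^2a-k^2}\ge0$. At each end, $\psi-|b|-v$ converges and changes sign under $\theta\mapsto\theta+\pi$, so its limit is $0$.

Thus $u$ is a symmetric equilibrium map with $c_h=-\mu$ and
\[
|\nu_1|=\frac{4\tau}\pi P(k')=\eps .
\]
By \eqref{eq:mass}, $\mu$ is a maximizer in \eqref{eq:legendre}. Comparing $q=(1+2\tau r_{k^2})^2$ with \eqref{eq:qasym} gives $f'=2\tau k^2$. Hence $\int v\,\dd\nu_2=-2\tau^2k^2$ by \eqref{eq:fprime}, and \eqref{eq:energy} yields
\[
f=(1-\eps)\mu-\cE(u)=\tau^2k^2-\frac{\eps\mu}2=F .
\]
By continuity this also holds at $\tau_c$, which proves main result \ref{main3}.\qed

By analyticity, $F'=2\tau k^2$ for all $\tau>\tau_*$. If $\eps>0$ and $\tau\downarrow\tau_*$, then $k\to0$, and
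\[
\tfrac4\pi P(k)=k^2+O(k^4),\qquad1-\tau_*/\tau=1-P(k')\sim\tfrac14k^2|\ln k^2| .
\]
So $F\sim\tau^2k^2(1-\tau_*/\tau)\sim4(\tau-\tau_*)^2/|\ln(\tau-\tau_*)|$. This is the second half of main result \ref{main4}.

\subsection{Criticality}

Let $\tau\downarrow\tau_c$, and for each $\tau$ take a minimal map with $|\nu_1|=\eps$. By main result \ref{main2}, $f'-F'\to0$.

\subsubsection*{Step 1. The free energy in terms of $\gamma$}

We claim that
\begin{equation}\label{eq:fgamma}
\gamma\to0,\qquad\kappa=k^2+O(\gamma),\qquad2\tau(f'-F')=(c_\eps+o(1))\,\gamma
\end{equation}
for some $c_\eps>0$. If $\eps=0$, then $\kappa=k=1$, and the claim holds with $c_0=1$.

If $\eps>0$, put $X_0=4\tau^2(\sin^2a-k^2)$, so that $X=X_0-2\tau(f'-F')$. The right side of \eqref{eq:masseq} is strictly increasing in $\gamma$ where it is positive. It equals $\eps$ when $X=X_0$ and $\gamma=0$. Hence $\gamma\to0$. The bracket in \eqref{eq:masseq} is analytic in the parameters, equals $X+\gamma/(1-X)+O(\gamma^2)$, and has simple zeros in $a$. So the integral is $C^1$ in the parameters. Linearizing it gives \eqref{eq:fgamma}, with
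\[
c_\eps=\int_{X_0>0}\frac{\dd a}{(1-X_0)\sqrt{X_0}}\bigg/\int_{X_0>0}\frac{\dd a}{\sqrt{X_0}}\qquad\text{at }\tau=\tau_c .
\]

\subsubsection*{Step 2. The map on the real axis}

We use two facts. First, by (E2), if $u$ has nonzero speed along a smooth path that avoids the cuts and the zeros of $q$, then it traces a geodesic of $Y$. Second, a simple zero of $q$ off $\TT$ is mapped to the centre, since elsewhere $q$ is locally the square of a holomorphic function.

Let $a_0=\arcsin\sqrt\kappa$. On the segment $|a|<a_0$ of $\TT$, the speed of $u$ is $|\im\sqrt q|$. By \eqref{eq:curve} it is positive and equals $2\tau\sqrt{\kappa-\sin^2a}+O(\gamma)$. The symmetry $\theta\mapsto-\theta$ reverses the resulting geodesic and exchanges the legs $\pm$. So the geodesic lies on these two legs, and passes the centre at $a=0$. Since $\psi$ is constant on $[a_0,\pi/2]$, it is positive on $(0,\pi/2]$, and
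\[
\psi(\pi/2)=2\tau P(k)+O(\gamma).
\]
Because $\psi_a>0$ on $(0,a_0)$, just below $(0,\pi/2]$ the function $\psi_b+i\psi_a$ is the branch of $\sqrt q$ close to $1+2\tau r_\kappa$.

\subsubsection*{Step 3. The map on a vertical ray}

On the ray $\theta=\pi/2-is$, $s>0$, we have
\[
q=\xi^2-\gamma,\qquad\xi(s)=1-2\tau\sqrt{\cosh^2s-\kappa}.
\]
The function $\xi$ decreases from a positive value through a simple zero $s_0$. By Step 2, $u$ starts along the ray towards the centre, with speed $\sqrt{\xi^2-\gamma}$. Also $\psi(\pi/2)-\int_0^{s_0}\xi\,\dd s=\Theta+O(\gamma)$. Changing the variable to $\xi$ near $s_0$ gives
\begin{equation}\label{eq:Xi}
\Xi:=\psi(\pi/2)-\int_0^{s_0}\sqrt{(\xi^2-\gamma)^+}\,\dd s=\Theta+\frac{\gamma\ln(1/|\gamma|)}{4|\xi'(s_0)|}+O(\gamma).
\end{equation}
Recall that $\Theta>0$, since $\tau>\tau_c$.

Suppose that $\gamma\ge0$. Then $\Xi>0$, so $\psi$ stays positive up to and including the first zero of $q$ on the ray. If $\gamma>0$, that zero is simple, which contradicts the second fact of Step 2. If $\gamma=0$, then $\psi$ continues harmonically as $\psi(\pi/2)-\int_0^s\xi\ge\Theta>0$ along the whole ray. This contradicts (E3), by which $\psi\to-\infty$ on the ray.

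Hence $\gamma<0$. Then $u$ traces a geodesic along the whole ray, and $|u(\pi/2-is_0)|=|\Xi|$. The function $q$ has a simple zero at distance $O(|\gamma|^{1/2})$ from this point, and $u$ maps that zero to the centre. Between the two points $|\nabla u|=|q|^{1/2}=O(|\gamma|^{1/2})$. Therefore $\Xi=O(\gamma)$, and \eqref{eq:Xi} gives
\[
|\gamma|\ln(1/|\gamma|)\sim4|\xi'(s_0)|\,\partial_\tau\Theta(\tau_c,\eps)\,(\tau-\tau_c).
\]
With \eqref{eq:fgamma}, this proves the first half of main result \ref{main4}, with
\[
C_\eps=2c_\eps\,|\xi'(s_0)|\,\partial_\tau\Theta/\tau\qquad\text{at }\tau=\tau_c .
\]
For $\eps=0$ we have $|\xi'(s_0)|=\tau\,\partial_\tau\Theta=\sqrt{1+4\tau^2}$, which gives the stated $C_0$.\qed

\section{Discussion}

For the impurity-averaged echo of the chains considered here, the complex contour prescription gives the planar limit at all times. In the XX chain with $0<\eps<2/\pi$, the free energy vanishes until $\tau_*$, then follows the formula for two independent walls, and leaves that formula at $\tau_c$. The two critical lines meet at $(\eps,\tau)=(2/\pi,1/2)$.

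Several questions are not settled by these results. The average $\cL_{N,n}$ may be dominated by rare placements of the impurities. For a fixed or typical placement, we only obtain the upper bound $e^{-2N^2f+o(N^2)}$. For $d\ge2$, we have not proved convergence with fewer than $2d-1$ impurities. We have also not excluded further singularities of the XX free energy after $\tau_c$. Finite rings and interacting chains would need a replacement for the Toeplitz structure used throughout.

\end{document}
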